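\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,booktabs,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mO}{\mathbb{O}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Simpler Lower Bounds for Stochastic Non-Convex Optimization through a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saad, Lee, and Orabona proved lower bounds for minimizing smooth functions from noisy gradients in three settings: Quasar-Convexity (QC), QC with Quadratic Growth (QG), and the Restricted Secant Inequality (RSI). We give one short proof of all three. A single formula defines the hard functions, and a union bound replaces the information theory. The proof needs weaker hypotheses than the original, and it removes the logarithmic factors that those authors left as an open problem. A separate short argument gives the same rates under Gaussian noise.
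\end{abstract}

\section{Overview and Main Contributions}\label{sec:intro}

Stochastic Gradient Descent (SGD) can find a global minimizer of a non-convex function when the negative gradient points roughly toward it. The guarantees are weaker than in the convex case, and lower bounds tell us whether another algorithm could do better. The problem is
\[
\min_{x\in\sX}\ f(x),
\]
where $f:\R^d\to\R$ is differentiable and $\sX$ is $\R^d$ or the closed Euclidean ball $B(0,D)$. An algorithm sees $T$ unbiased gradient estimates of variance at most $\sigma^2$ and returns a point $\hat x$. Its error is $f(\hat x)-f^*$, where $f^*$ is the minimum value.

Call $f$ $L$-smooth if $\nabla f$ is $L$-Lipschitz, and let $x_p$ be the global minimizer nearest to $x$. For $\tau\in(0,1]$ and $\mu>0$, the conditions of interest require, for every $x\in\R^d$,
\begin{align*}
(\tau\text{-QC})&:\quad \langle\nabla f(x),x-x_p\rangle\ge\tau\,(f(x)-f^*),\\
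(\mu\text{-QG})&:\quad f(x)-f^*\ge\tfrac{\mu}{2}\norm{x-x_p}^2,\\
(\mu\text{-RSI})&:\quad \langle\nabla f(x),x-x_p\rangle\ge\mu\norm{x-x_p}^2.
\end{align*}

The main result of \citet[Theorems 3.2--3.4]{saad2025} is that the noise terms in the guarantees of SGD are optimal, up to logarithmic factors, for QC with QG, for RSI, and for QC. Their hard functions have a deep well at an unknown location $z$. Away from the well, the gradient is close to a reference field $v$ that does not depend on $z$. We keep this idea, and we simplify both the functions and the proof that the well is hard to find.

\paragraph{The Union Bound.}
An unbiased oracle of variance $\sigma^2$ can answer a query $x$ with \emph{exactly} $v(x)$, except with probability at most $\norm{\nabla f(x)-v(x)}^2/\sigma^2$. As long as it does so, the algorithm follows a path that is independent of the objective. For a random objective $f_z$, summing along this path gives
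\[
\fP(\text{some answer differs from the value of }v)\le\frac{T}{\sigma^2}\,\sup_x\,\E_z\norm{\nabla f_z(x)-v(x)}^2.
\]
The right-hand side involves only one fixed point $x$ at a time. If the well has radius $r$ and $z$ is uniform in a ball of radius $2r$, then a fixed point lies in the well with probability at most $2^{-d}$. Hence the well contributes little as soon as $d$ is logarithmic in the parameters of the class.

\paragraph{Main Results.}
Applying this observation to one family of functions gives all three bounds.

\begin{theorem}[Informal]
Let $\kappa=L/\mu$. Assume $d=\Omega(\log(2/\tau))$ for the classes involving QC, and $d=\Omega(\log(2\kappa))$ for RSI. On $L$-smooth functions, every randomized algorithm has worst-case expected error
\begin{itemize}
\item $\Omega\bigl(\sigma^2/(\mu\tau^2T)\bigr)$ under $\tau$-QC and $\mu$-QG, if $\kappa\ge66$;
\item $\Omega\bigl(L\sigma^2/(\mu^2T)\bigr)$ under $\mu$-RSI, if $\kappa\ge1$;
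\item $\Omega\bigl(\min\{LD^2,\,D\sigma/(\tau\sqrt T)\}\bigr)$ under $\tau$-QC, if $\sX=B(0,D)$.
\end{itemize}
\end{theorem}

These rates match, up to constants, the leading noise terms for SGD in \citet[Theorem 4.1]{saad2025} and \citet{jin2020}. We do not revisit the upper bounds.

\paragraph{Paper outline.}
Section~\ref{sec:related} credits the ideas we use and compares the two proofs. Section~\ref{sec:lb} contains the formal statements and their complete proof. Section~\ref{sec:gauss} extends them to Gaussian noise.

\section{Related Work and Proof Comparisons}\label{sec:related}

Lower bounds for stochastic convex optimization go back to \citet{nemirovski1983}, and \citet{agarwal2012} derived them through hypothesis testing. For QC functions with exact gradients, near-optimal bounds are due to \citet{hinder2020}.

The closest work is \citet{saad2025}. From it we take the hidden well, the comparison with a reference field, and the use of a volume argument to hide the well in logarithmic dimension. We also take the device of obtaining QG from a term that is common to all objectives and vanishes on a ball containing their minimizers. We use none of that paper's lemmas.

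Oracles that reveal information rarely, and amplify it to stay unbiased, are a known tool. They underlie the probabilistic zero-chains of \citet{arjevani2023} and the impossibility results of \citet{attia2024} and \citet{khaled2024}. \citet{wu2026} apply such an oracle to the difference between a gradient and a fixed field in bilevel optimization. In our version, the probability of revealing adapts to the size of this difference at the query point.

For the Polyak--\L{}ojasiewicz class, \citet{masiha2026} and \citet{ou2026} recently proved that $\Omega(L\sigma^2/(\mu^2\epsilon))$ queries are needed to reach error $\epsilon$. Their proofs use zero-chains and random rotations, and their theorems do not cover the three classes above. \citet{ou2026} also use a rarely revealing oracle on two shifted quadratics, which gives a bound without the factor $L/\mu$ in fixed dimension.

\paragraph{Proof Comparison.}
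The original proof occupies Appendices B--F of \citet{saad2025}. It builds three families of functions, each defined on three or four regions. In two of them a breakpoint is tuned to the root of a quadratic, and QC is checked region by region. The argument then uses an embedding from a lower dimension, a packing, the chain rule for relative entropy, and Pinsker's inequality.

Here one family lies in all three classes. A small quadratic term supplies both RSI and QC, so no breakpoint needs tuning. The probabilistic part consists of a ratio of two volumes and a union bound. Table~\ref{tab} compares the resulting statements.

\begin{table}[ht]
\centering
\small
\caption{Lower bounds, up to universal constants, and the dimension they require. In the first row the original assumes $\kappa\ge202$ and we assume $\kappa\ge66$. In the last row the original also assumes a lower bound on $T$.}
\label{tab}
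\medskip
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{\citet{saad2025}}&\multicolumn{2}{c}{Section~\ref{sec:lb}}\\
Class&Bound&$d\ge$&Bound&$d\ge$\\
\midrule
QC, QG&$\frac{\sigma^2}{\mu\tau^2\log(2/\tau)T}$&$3\log_{5/4}\frac2\tau$&$\frac{\sigma^2}{\mu\tau^2T}$&$2\log_2\frac2\tau$\\
RSI&$\frac{L\sigma^2}{\mu^2\log(2\kappa)T}$&$2\log_{5/4}(2\kappa)$&$\frac{L\sigma^2}{\mu^2T}$&$2\log_2(2\kappa)$\\
QC&$\frac{D\sigma}{\tau\sqrt{\log(2/\tau)T}}$&$2\log_{16/15}\frac2\tau$&$\min\{LD^2,\frac{D\sigma}{\tau\sqrt T}\}$&$2\log_2\frac2\tau$\\
\bottomrule
\end{tabular}
\end{table}

\section{Lower Bounds}\label{sec:lb}

We work in the model of \citet{saad2025}. Fix $\sigma>0$, an integer $T\ge1$, and a class $\sF$ of functions.

\begin{definition}
The set $\mO_\sigma$ consists of the random maps $\phi$ such that, for all $x\in\sX$ and $f\in\sF$,
\[
\E[\phi(x,f)]=\nabla f(x)\qquad\text{and}\qquad\E\norm{\phi(x,f)-\nabla f(x)}^2\le\sigma^2.
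\]
Different calls use independent randomness.
\end{definition}

An algorithm has a random seed $U$, independent of the oracle. Its query $x_t\in\sX$ is a measurable function of $U$ and the earlier answers $g_1,\dots,g_{t-1}$, and it receives $g_t=\phi(x_t,f)$. Its output $\hat x\in\sX$ is a measurable function of $U,g_1,\dots,g_T$. The minimax error is
\[
\epsilon_T^*(\sF,\sX;\phi)=\inf_{\text{algorithms}}\ \sup_{f\in\sF}\ \E[f(\hat x)-f^*].
\]

\begin{theorem}\label{thm:qg}
Let $\tau\in(0,1]$, $L\ge66\mu>0$, and $d\ge2\log_2(2/\tau)$. For the class $\sF$ of $L$-smooth functions that are $\tau$-QC and $\mu$-QG,
\[
\sup_{\phi\in\mO_\sigma}\epsilon_T^*(\sF,\R^d;\phi)\ge\frac{1}{26400}\cdot\frac{\sigma^2}{\mu\tau^2T}.
\]
\end{theorem}

\begin{theorem}\label{thm:rsi}
Let $L\ge\mu>0$, $\kappa=L/\mu$, and $d\ge2\log_2(2\kappa)$. For the class $\sF$ of $L$-smooth $\mu$-RSI functions,
\[
\sup_{\phi\in\mO_\sigma}\epsilon_T^*(\sF,\R^d;\phi)\ge\frac{1}{400}\cdot\frac{L\sigma^2}{\mu^2T}.
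\]
\end{theorem}

\begin{theorem}\label{thm:qc}
Let $\tau\in(0,1]$, $L,D>0$, and $d\ge2\log_2(2/\tau)$. For the class $\sF$ of $L$-smooth $\tau$-QC functions,
\[
\sup_{\phi\in\mO_\sigma}\epsilon_T^*(\sF,B(0,D);\phi)\ge\frac{1}{160}\min\Bigl\{LD^2,\ \frac{D\sigma}{\tau\sqrt T}\Bigr\}.
\]
\end{theorem}

These statements imply the original ones. The original conditions on $d$ and $\kappa$ in Table~\ref{tab} are stronger than ours, and the logarithms in the original bounds are at least $\log2$. This settles the first two rows. For QC, the original assumes $T\ge35\sigma^2/(L^2D^2\tau^2b)$, where $b=\log_{16/15}(2/\tau)\ge1$. Both terms of our minimum are then at least $D\sigma/(\tau\sqrt{bT})$, which is the original rate.

\paragraph{Proof of Theorems~\ref{thm:qg}--\ref{thm:qc}.}
We construct the functions and the oracle, prove one lower bound for them, and then choose the parameters for each class.

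\medskip\noindent\textbf{Functions Construction.}
Fix $\ell,r>0$ and $\lambda\in(0,1]$, and write $a_+=\max\{a,0\}$. Define a well $w$ and an outer wall $h$ by
\[
w(y)=\frac{r^2}{8}\Bigl(1-\bigl(1-\norm y^2/r^2\bigr)_+^2\Bigr),\qquad
h(x)=\frac14\bigl(\norm x-2r\bigr)_+^2.
\]
For $z\in B(0,2r)$, let
\begin{equation}\label{eq:f}
f_z(x)=\ell\Bigl[\frac\lambda2\norm{x-z}^2+(1-\lambda)\bigl(w(x-z)+h(x)\bigr)\Bigr].
\end{equation}
The reference field is $v(x)=\ell\,[\lambda x+(1-\lambda)\nabla h(x)]$. All terms of \eqref{eq:f} are nonnegative and vanish at $z$, and the first vanishes only there. So $z$ is the unique minimizer, and $f_z(z)=0$.

\begin{lemma}\label{lem:f}
For all $z\in B(0,2r)$ and $x\in\R^d$:
\begin{itemize}
\item[(a)] $f_z$ is $\ell$-smooth, $\lambda\ell$-RSI, $\lambda$-QC, and $(\ell/66)$-QG;
\item[(b)] $f_z(x)\ge\ell r^2/8$ if $\norm{x-z}\ge r$;
\item[(c)] $\norm{\nabla f_z(x)-v(x)}^2\le5\ell^2r^2\bigl(\lambda^2+\ind\{\norm{x-z}<r\}\bigr)$.
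\end{itemize}
\end{lemma}

\begin{proof}
Measuring lengths in units of $r$ and function values in units of $\ell r^2$, we may assume $\ell=r=1$. Put $\rho=\norm{x-z}$ and $H(x)=w(x-z)+h(x)$, so that $f_z$ is a convex combination of $\rho^2/2$ and $H$. We have
\[
\nabla w(y)=\tfrac12(1-\norm y^2)\,y\quad\text{for }\norm y<1,\qquad
\nabla h(x)=\bigl(\tfrac12-\tfrac1{\norm x}\bigr)x\quad\text{for }\norm x>2.
\]
Both gradients are zero elsewhere, and both are continuous.

\emph{Smoothness.} In these two regions, the eigenvalues of $\nabla^2w$ are $\frac12(1-\norm y^2)$ and $\frac12(1-3\norm y^2)$, which lie in $[-1,\frac12]$. Those of $\nabla^2h$ are $\frac12-\frac1{\norm x}$ and $\frac12$, which lie in $[0,\frac12]$. Hence $-I\preceq\nabla^2H\preceq I$ off two spheres. A segment meets these spheres in at most four points, so integrating along segments shows that $H$ is $1$-smooth. Then so is $f_z$.

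\emph{RSI and QC.} The formula for $\nabla w$ gives $\langle\nabla w(x-z),x-z\rangle\ge0$. Also $\langle\nabla h(x),x-z\rangle\ge0$, because $\langle x,x-z\rangle\ge0$ when $\norm x>2\ge\norm z$. Smoothness at the minimizer gives $f_z(x)\le\rho^2/2$. Therefore
\[
\langle\nabla f_z(x),x-z\rangle\ge\lambda\rho^2\ge\lambda f_z(x).
\]

\emph{QG and (b).} If $\rho\le1$, then $H(x)\ge(2\rho^2-\rho^4)/8\ge\rho^2/8$. If $\rho\ge1$, put $u=(\norm x-2)_+$. Then $H(x)=\frac18+\frac{u^2}4$ and $\rho\le4+u$, so
\[
132\,H(x)=(4+u)^2+\tfrac12(1-8u)^2\ge\rho^2.
\]
Thus $f_z(x)\ge\rho^2/132$ everywhere, which is $(1/66)$-QG. For $\rho\ge1$, both $\rho^2/2$ and $H(x)$ are at least $1/8$, which gives (b).

\emph{(c).} The vector $\nabla f_z(x)-v(x)=-\lambda z+(1-\lambda)\nabla w(x-z)$ has norm at most $2\lambda+\ind\{\rho<1\}$. The claim follows by Cauchy--Schwarz.
\end{proof}

\noindent\textbf{Oracle Construction.}
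Given any differentiable $f$ and a query $x$, set
\[
\delta=\nabla f(x)-v(x),\qquad p(x,f)=\frac{\norm\delta^2}{\sigma^2+\norm\delta^2}.
\]
The oracle draws a fresh $\xi$ uniformly from $[0,1]$ and returns
\begin{equation}\label{eq:oracle}
\phi(x,f)=
\begin{cases}
v(x)+\delta/p(x,f),&\text{if }\xi<p(x,f),\\
v(x),&\text{otherwise.}
\end{cases}
\end{equation}
If $\delta=0$, the answer is the exact gradient. Otherwise it has mean $v(x)+\delta=\nabla f(x)$ and variance $\norm\delta^2(1/p(x,f)-1)=\sigma^2$. Hence $\phi\in\mO_\sigma$. The map $\phi$ is determined by $\sigma,\ell,r,\lambda$, so it is fixed before the algorithm is chosen.

\medskip\noindent\textbf{Union Bound.}
We compare the real run of an algorithm with a run in which every answer is given by $v$.

\begin{lemma}\label{lem:main}
Suppose that $d\ge2\log_2(2/\lambda)$ and $5\lambda\ell r\sqrt T\le\sigma$. Draw $z$ uniformly from $B(0,2r)$, and run any algorithm on $f_z$ with the oracle \eqref{eq:oracle}. Then $\E[f_z(\hat x)]\ge\ell r^2/16$.
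\end{lemma}

\begin{proof}
The point $z$, the seed $U$, and the oracle's draws $\xi_1,\dots,\xi_T$ are independent. Let $y_1,\dots,y_T$ be the queries, and $y_{T+1}$ the output, that the algorithm would produce from the seed $U$ if each query $y$ were answered by $v(y)$. These points depend only on $U$. Conditioning on $U$ and comparing the volumes of balls of radii $r$ and $2r$ gives
\begin{equation}\label{eq:vol}
\fP(\norm{y_t-z}<r)\le2^{-d}\le\lambda^2/4,\qquad t=1,\dots,T+1.
\end{equation}

Let $A$ be the event that $\xi_t<p(y_t,f_z)$ for some $t\le T$. Outside $A$, induction on $t$ shows that the real run queries $y_t$ and receives $v(y_t)$ in every round, so $\hat x=y_{T+1}$. By the union bound, Lemma~\ref{lem:f}(c), and \eqref{eq:vol},
\[
\fP(A)\le\sum_{t=1}^T\E[p(y_t,f_z)]
\le\sum_{t=1}^T\frac{\E\norm{\nabla f_z(y_t)-v(y_t)}^2}{\sigma^2}
\le\frac{5\ell^2r^2T}{\sigma^2}\Bigl(\lambda^2+\frac{\lambda^2}4\Bigr)\le\frac14.
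\]
Hence $\fP(\norm{\hat x-z}<r)\le\fP(A)+\fP(\norm{y_{T+1}-z}<r)\le\frac12$. Lemma~\ref{lem:f}(b) now gives the claim.
\end{proof}

\noindent\textbf{Choice of Parameters.}
We take the following values.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lcccc}
\toprule
&$\lambda$&$\ell$&$r$&$\ell r^2/16$\\
\midrule
Theorem~\ref{thm:qg}&$\tau$&$66\mu$&$\frac{\sigma}{330\mu\tau\sqrt T}$&$\frac{\sigma^2}{26400\mu\tau^2T}$\\
Theorem~\ref{thm:rsi}&$\mu/L$&$L$&$\frac{\sigma}{5\mu\sqrt T}$&$\frac{L\sigma^2}{400\mu^2T}$\\
Theorem~\ref{thm:qc}&$\tau$&$\min\{L,\frac{2\sigma}{5\tau D\sqrt T}\}$&$D/2$&$\min\{\frac{LD^2}{64},\frac{D\sigma}{160\tau\sqrt T}\}$\\
\bottomrule
\end{tabular}
\end{center}
In each row $\ell\le L$, and Lemma~\ref{lem:f}(a) places every $f_z$ in the required class. Each row also has $B(0,2r)\subseteq\sX$, so the minimum of $f_z$ over $\sX$ is $0$. Both hypotheses of Lemma~\ref{lem:main} hold. Since the worst-case error is at least the average over $z$, the last column bounds the minimax error from below. This proves the three theorems.\hfill$\square$

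\section{Lower Bounds with Gaussian Noise}\label{sec:gauss}

The theorems of \citet{saad2025} take a supremum over $\mO_\sigma$, so Section~\ref{sec:lb} proves them in full. The original proof has the further feature that its oracle adds Gaussian noise whose law does not depend on $T$, the query, or the objective. The family \eqref{eq:f} is hard for such an oracle too, again with no logarithmic loss.

\begin{theorem}\label{thm:gauss}
In Theorems~\ref{thm:qg}--\ref{thm:qc}, replace $\log_2$ by $\log_{5/4}$ in the conditions on $d$. Then the three lower bounds, divided by $2$, hold for the oracle that adds independent $\mathcal N(0,\frac{\sigma^2}{d}I)$ noise to the gradient.
\end{theorem}

By Table~\ref{tab}, this covers every dimension allowed in the original theorems. Only Lemma~\ref{lem:main} needs a replacement. Appendix~\ref{app:gauss} provides one by the standard method of bounding the second moment of a truncated likelihood ratio.

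\section{Conclusion}

The three lower bounds of \citet{saad2025} follow from one construction with three choices of parameters. A small quadratic term puts a hidden well in the required classes, and a union bound shows that the well stays hidden with constant probability. The resulting rates have no logarithmic loss, and they persist under Gaussian noise.

Our theorems say nothing about dimensions below the logarithmic threshold. \citet[Theorem 4.2]{saad2025} obtain faster rates for $d=1$ under sub-Gaussian noise, and it would be interesting to know the optimal rates in between.

\appendix

\section{Complete Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Suppose that $d\ge2\log_{5/4}(2/\lambda)$ and $5\lambda\ell r\sqrt T\le\sigma$. Let $z$ be uniform in $B(0,2r)$ and independent of the seed $U$. We show that every algorithm using the Gaussian oracle has $\E[f_z(\hat x)]\ge\ell r^2/32$. The parameter choices of Section~\ref{sec:lb} then give the theorem.

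\paragraph{Truncation.}
Put $s^2=\sigma^2/d$ and
\[
N_t=\sum_{k=1}^t\ind\{\norm{x_k-z}<r\},\qquad
\delta_t=\nabla f_z(x_t)-v(x_t),\qquad
\delta_t'=\delta_t\,\ind\{N_t\le\lambda^2T\}.
\]
These are functions of the past $(z,U,g_1,\dots,g_{t-1})$. At most $\lambda^2T$ rounds have both $\norm{x_t-z}<r$ and $N_t\le\lambda^2T$. So Lemma~\ref{lem:f}(c) gives, for every sequence of answers,
\begin{equation}\label{eq:budget}
\sum_{t=1}^T\frac{\norm{\delta_t'}^2}{s^2}\le\frac{10\lambda^2\ell^2r^2T}{s^2}\le\frac{2d}5.
\end{equation}

Consider three laws $\fP,\fP',\Q$ of $(z,U,g_1,\dots,g_T)$, all with the same law of $(z,U)$. Given the past, $g_t-v(x_t)$ is Gaussian with covariance $s^2I$ and with mean $\delta_t$, $\delta_t'$, and $0$, respectively. Thus $\fP$ describes the real run. Let
\[
A=\{N_T>\lambda^2T\}\cup\{\norm{\hat x-z}<r\}.
\]
Outside $A$ we have $\delta_t'=\delta_t$ for all $t$, so the densities of $\fP$ and $\fP'$ agree there. Taking complements gives $\fP(A)=\fP'(A)$.

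Under $\Q$, the queries and the output are independent of $z$. As in \eqref{eq:vol}, each lies within distance $r$ of $z$ with probability at most $2^{-d}$. Markov's inequality for $N_T$ then gives
\begin{equation}\label{eq:null}
\Q(A)\le2^{-d}\lambda^{-2}+2^{-d}\le2^{1-d}\lambda^{-2}.
\end{equation}

\paragraph{Change of Measure.}
We have $d\fP'/d\Q=\prod_{t=1}^T\Lambda_t$, where
\[
\Lambda_t=\exp\Bigl(\frac{\langle\delta_t',\,g_t-v(x_t)\rangle}{s^2}-\frac{\norm{\delta_t'}^2}{2s^2}\Bigr).
\]
The Gaussian moment generating function gives $\E_\Q[\Lambda_t^2\mid\text{past}]=\exp(\norm{\delta_t'}^2/s^2)$. By successive conditioning, $\prod_t\Lambda_t^2\exp(-\norm{\delta_t'}^2/s^2)$ has mean $1$ under $\Q$. Together with \eqref{eq:budget}, this yields
\[
\E_\Q\bigl[(d\fP'/d\Q)^2\bigr]\le e^{2d/5}\le(8/5)^d.
\]
By Cauchy--Schwarz, \eqref{eq:null}, and the condition on $d$,
\[
\fP(A)^2=\fP'(A)^2\le(8/5)^d\,\Q(A)\le2\,(4/5)^d\lambda^{-2}\le\tfrac12.
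\]
Hence $\norm{\hat x-z}\ge r$ with probability at least $1-1/\sqrt2>1/4$. Lemma~\ref{lem:f}(b) gives $\E[f_z(\hat x)]\ge\ell r^2/32$.\hfill$\square$

\end{document}
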